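# Almost All Is Not All: A Conditional Barrier to Stably Solving Every System of Random Quadratic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the recovery of $x\in\mathbb R^n$ from $m$ noisy magnitudes $\psi\approx|Ax|$, where $A$ is a real standard Gaussian matrix. At any fixed ratio $m/n>2$ the data determine every signal stably, and fast solvers do well on signals drawn independently of $A$. We show that this success does not extend to all signals, assuming the standard conjecture that detection in the negatively spiked Wishart model is hard below its spectral threshold. For $m\le 6n$, no polynomial-time algorithm attains even a constant correlation with every signal, under arbitrarily small constant relative noise, on all but an exponentially small fraction of matrices. For $m\le\delta n$ with $\delta<11/5$, the same holds with any vanishing fraction. For initializers built from weighted covariance matrices, the first barrier holds at every fixed ratio up to $6$ without any conjecture. Conversely, for $m\ge7.6n$, inverse-amplitude weights produce a constant-size list that contains a vector correlated with the signal, for all signals at once and with exponentially small failure probability.

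## I. Introduction

Consider the system of quadratic equations, written in amplitude form,
$$\psi_i=|\langle a_i,x\rangle|+e_i,\qquad 1\le i\le m. \tag{1}$$
The rows $a_i$ of $A\in\mathbb R^{m\times n}$ are independent $\mathcal N(0,I_n)$ vectors, and $e$ is a small perturbation. When $e=0$, the number of generic equations needed to determine every $x$ up to sign is $2n-1$ [2].

Wang, Giannakis, Saad and Chen [1] asked whether a polynomial-time algorithm can solve (1) stably as $m$ approaches this limit. Their reweighted amplitude flow (RAF) succeeds in simulations at $m=2n-1$.

The limit and the simulations use different quantifiers. The number $2n-1$ is what *all* signals require, including those that depend on $A$. The simulations draw $x$ independently of $A$, and such a signal is already determined by $n+1$ equations [2], [13]. This paper takes up the question with the quantifier that defines the limit. Can one efficient algorithm, given a typical Gaussian matrix with slightly more than $2n$ rows, stably solve every system (1)? Under a standard complexity conjecture, it cannot.

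Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, $A^+$ is the pseudoinverse, and $\operatorname{dist}(z,x)=\min\|z\pm x\|$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries, and $\gamma$ denotes its law. "Whp" means with probability tending to one as the dimension grows, all other parameters being fixed. Algorithms use real arithmetic, with Gaussian sampling and standard matrix factorizations available at polynomial cost.

### A. Prior contributions

For a signal independent of $A$, the thresholds are well understood. Weighted spectral methods have a phase transition [7], and the best weights give a nontrivial correlation as soon as $m/n>1/2$ [8], [9]. Message passing attains vanishing error above $m/n\approx1.13$ [10]. Lattice reduction needs only $n+1$ equations if the noise is exponentially small [11], [12].

For all signals at once, Gaussian matrices with a fixed ratio $m/n>2$ satisfy
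$$\big\||Ax|-|Az|\big\|\ge c\sqrt m\,\operatorname{dist}(x,z)\quad\text{for all }x,z, \tag{2}$$
except with exponentially small probability [3]. Exhaustive least squares is therefore uniformly stable. At $m=2n-1$ the stability constant falls to $4^{-n+o(n)}$ [4]. Efficient methods with uniform stability are known when $m/n$ exceeds a large unspecified constant [5], [6]. On the negative side, the problem is NP-hard with $n+1$ equations [13]. We know of no earlier computational lower bound for Gaussian matrices in the regime where (2) holds.

The closest work in method is that of Bandeira, Kunisky and Wein [14]. They prove conditional hardness of certification by rotating an eigenspace of a random matrix onto a subspace that hides a sign vector, and we borrow this idea. Their planted matrix is statistically far from the null model. That is not enough here, because a recovery algorithm may fail on atypical matrices. Ours must be statistically typical, and we must also supply the magnitudes without knowing the signs.

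Several other ingredients come from earlier work:

- Quiet planting by moment methods goes back to [15], [16].
- Our reference distribution is the planted version of the random orthogonal model [17], whose second moment was studied in [18].
- Splitting one Gaussian into two is a variant of Gaussian cloning [21].
- Atypical directions in Gaussian data are studied in [19].

### B. This work

We locate the obstruction in the first stage of a solver, the initialization. There are three results.

1. Under the Wishart conjecture, efficient noise-tolerant initialization of all signals with exponentially small failure probability is impossible up to $m=6n$. This is three times the information-theoretic limit. For weighted initializers such as that of [1], no conjecture is needed.
2. At ratios below $11/5$, the same conjecture rules out every vanishing failure probability.
3. An explicit weighted initializer, returning a constant-size list, succeeds on all signals from $m=7.6n$ on.

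Section II describes the initializer and the main reduction. Section III states the theorems and Section IV proves them. Section V concludes, and the technical lemmas are proved in the Appendix.

## II. Algorithms: Inverse Weighting and Planting at the Spectral Edge

An *initializer* is a possibly randomized map from $(A,\psi)$ to a list of polynomially many unit vectors. Call it *$(\sigma,\kappa)$-uniform at $A$* if, for every $x\neq0$ and every $\psi\ge0$ with
$$\big\|\psi-|Ax|\big\|\le\sigma\sqrt n\,\|x\|, \tag{3}$$
the list contains, with probability at least $2/3$, a vector $z$ with $|\langle z,x\rangle|\ge\kappa\|x\|$. Its *failure probability* $p_n(\sigma,\kappa)$ is the Gaussian measure of the set of matrices at which it is not $(\sigma,\kappa)$-uniform.

Call an initializer *weighted* if it sees only $\psi$ and the matrices $\sum_{i:\psi_i=t}a_ia_i^T$, $t\ge0$. It may use unlimited computation. This class contains every method based on matrices $\sum_iw(\psi_i)a_ia_i^T$, even if the functions $w$ are chosen adaptively. In particular it contains the initializer of [1], with tied amplitudes treated alike.

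### A. Inverse-amplitude weighted initialization

**Algorithm 1** (parameters $\epsilon>0$ and $\ell\in\mathbb N$).

1. Keep $m=\lceil7.6n\rceil$ equations, and rescale $\psi$ so that $\|\psi\|^2=m$.
2. Set $\tilde\psi_i=\epsilon(\lfloor\psi_i/\epsilon\rfloor+1)$.
3. Find $A^TA$-orthogonal eigenvectors $v_1,\dots,v_\ell$ for the $\ell$ smallest eigenvalues of
$$\Big(\sum_i\tilde\psi_i^{-1}a_ia_i^T\Big)v=\lambda A^TAv. \tag{4}$$
4. Output the vectors $A^TAv_j/\|A^TAv_j\|$.

To see why this works, ignore noise and rounding. The signal has Rayleigh quotient $\|\psi\|_1/\|\psi\|^2$ in (4). We will show that, for all $\psi$ at once, only boundedly many eigenvalues lie appreciably below $(m-n)/\|\psi\|_1$. The signal is thus exposed whenever $\|\psi\|_1^2<(m-n)\|\psi\|^2$.

Let $P$ be the projection onto the range of $A$. The largest value of $\|Ax\|_1^2/\|Ax\|^2$ equals the maximum of $s^TPs$ over $s\in\{\pm1\}^m$. This suggests seeking hard signals of the form $x=A^+s$ with $s^TPs\approx m-n$.

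### B. Planting at the spectral edge

Fix $\eta\in(0,1)$, and put $r=\lceil(1-\eta)N\rceil$, $d=N-r$ and $\theta=1-\eta^4$. The *Wishart problem* is to distinguish two laws of a matrix $K\in\mathbb R^{r\times N}$.

- **Null:** $K$ is Gaussian.
- **Planted:** $s$ is uniform in $\{\pm1\}^N$, and given $s$ the rows of $K$ are independent $\mathcal N(0,I-\theta ss^T/N)$.

**Hypothesis W.** For every fixed $\eta$, no randomized polynomial-time test has both error probabilities tending to zero.

Since $\theta^2<1<N/r$, this is a special case of the conjectured hardness of the spiked Wishart model below its spectral threshold. Low-degree evidence for it is given in [14, Sec. 2.3 and Cor. 3.3].

The reduction uses the constants
$$\alpha=\tfrac16,\qquad a=1-\alpha,\qquad v=a\alpha,\qquad \beta=\frac{a-\alpha}{2v}=\frac{12}5.$$

**Algorithm 2** (input $K$; parameters $f,\tau,q,\nu$). Put $n=\lfloor N/6\rfloor$.

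1. Draw $g_1,\dots,g_N$ independently from the density $f$. Set $b_i=a+\sqrt v\,q(g_i)$ and $B=\operatorname{diag}(b)$. The level sets of $b$ are the *blocks* $I_1,\dots,I_L$, of sizes $N_j$.
2. Draw a Gaussian $A'\in\mathbb R^{N\times n}$, with range projection $P'$. Set $D=P'-B$ and $\Sigma=\varrho^2(D^2+\tau^2I)^{-1}$, where $\varrho>0$ is chosen so that $\operatorname{tr}\Sigma=N$.
3. Let $W'\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,\Sigma)$ columns. Let $W$ be a uniformly random orthonormal basis of $\ker K$.
4. Let $Q_j,Q_j'$ be the orthonormal polar factors of the row blocks $W_j,W_j'$. Draw $O_j$ uniformly among orthogonal matrices with $O_jQ_j'=Q_j$, and set $O=\bigoplus_jO_j$.
5. Set $A_1=OA'$. With a fresh Gaussian matrix $H$, output
$$A=\sqrt{1-\nu^2}\,A_1+\nu H,\qquad\psi=|b|.$$

The hidden signal is $x=A_1^+s$. The algorithm never uses $s$.

### C. Algorithmic parameters

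The density $f$ is a standard normal density truncated to a symmetric interval and rescaled to unit variance. Its entropy $h(f)$ tends to $\frac12\log(2\pi e)$ as the interval grows. Given $\tau\in(0,1)$, the quantizer $q$ is odd, takes finitely many values, and satisfies $\mathbb Eq(g_1)^2=1$ and $|q(g_1)-g_1|\le\tau$. Fine rounding followed by rescaling provides one.

The parameters are constants, chosen in the order $\nu,f,\tau,q,\eta$. The fractions $N_j/N$ converge to positive limits, so for small $\eta$ all $N_j>d$ whp. Otherwise the reduction aborts. Constants in $O(\cdot)$ may depend on $f$. Those in $O_\tau(\cdot)$ may also depend on $\tau$, $q$ and the block fractions, but never on $\eta$.

## III. Main Results

**Theorem 1 (Barrier at $6n$).** Fix any $\sigma,\kappa,c>0$.

(a) Assume Hypothesis W and let $m=m(n)\le6n$. No polynomial-time initializer has $p_n(\sigma,\kappa)\le e^{-cn}$ for all large $n$.

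(b) Let $m=\lfloor\delta n\rfloor$ with $0<\delta\le6$ fixed. Unconditionally, no weighted initializer has $p_n(\sigma,\kappa)\le e^{-cn}$ for all large $n$.

An exponentially small failure probability is the usual form of guarantee in this area [1], [5], [6]. Near the information-theoretic limit, much weaker guarantees are excluded too.

**Theorem 2 (Any vanishing failure probability).** Fix $\sigma,\kappa>0$ and $\delta<11/5$, and let $m=m(n)\le\delta n$. Suppose a polynomial-time initializer has $\limsup_np_n(\sigma,\kappa)\le p$. Then for all small $\eta$ the Wishart problem has a polynomial-time test with false-alarm probability $o(1)$ and detection probability at least $1-\sqrt{2p}-o(1)$. In particular, Hypothesis W rules out $p_n\to0$.

**Theorem 3 (Uniform initialization at $7.6n$).** There are absolute constants $\epsilon,\ell,\sigma,\kappa,c>0$ such that, for $m\ge7.6n$ and large $n$, Algorithm 1 has $p_n(\sigma,\kappa)\le e^{-cn}$.

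Algorithm 1 is weighted and runs in polynomial time. The critical ratio for uniform initialization with exponentially small failure probability therefore lies in $[6,7.6]$. This holds unconditionally for weighted initializers, and under Hypothesis W for all efficient ones.

Call a decoder *uniformly stable at $A$* if $\operatorname{dist}(\hat x,x)\le C\|\psi-|Ax|\|/\sqrt m$ for all $x$ and $\psi$, with $C$ independent of $n$. For $m\ge n$, normalizing its output gives a $(\frac1{2C},\frac12)$-uniform initializer. Together with (2), this proves the following.

**Corollary 1 (Computational gap).** Let $m=\lfloor\delta n\rfloor$ with $2<\delta\le6$. Exhaustive least squares is uniformly stable with probability $1-e^{-\Omega(n)}$. Under Hypothesis W, no polynomial-time decoder is. If $\delta<11/5$, then under Hypothesis W none is uniformly stable even with probability $1-o(1)$.

These statements do not conflict with the theorem or the experiments of [1]. Our hard signals depend on $A$, and the data carry a small adversarial perturbation.

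## IV. Proofs

We freely use standard concentration and empirical-process inequalities [26]. In particular, the singular values of a $k\times l$ Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

For a limiting ratio $\alpha$, define
$$J(t)=\frac\alpha2\log\frac\alpha t+\frac{1-\alpha}2\log\frac{1-\alpha}{1-t},\qquad\Lambda(\lambda)=\max_{0<t<1}\{\lambda t-J(t)\}.$$
Let $P$ be a uniformly random rank-$n$ projection in $\mathbb R^N$ with $n/N\to\alpha$, and let $w$ be a unit vector. Then $w^TPw$ has the $\mathrm{Beta}(\frac n2,\frac{N-n}2)$ law. Laplace's method gives, for $t>\alpha$ and uniformly for bounded $\lambda$,
$$\mathbb P(w^TPw\ge t)\le e^{-NJ(t)+o(N)},\qquad\mathbb Ee^{N\lambda w^TPw}=e^{N\Lambda(\lambda)+o(N)}. \tag{5}$$

### A. From a correlated vector to a Wishart test

Both reductions end in the same way. The next two lemmas are proved in Appendix A.

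**Lemma 1.** Let $\eta$ be small. Under the planted law, whp $s$ is within distance $2\eta\sqrt N$ of $\ker K$. Moreover, $\ker K$ has an orthonormal basis $W_0$, whose first column is the normalized projection of $s$, such that whp
$$\big\|W_0-N^{-1/2}[\,s\;\;Z\,]\big\|\le C\sqrt\eta .$$
Here $Z$ is an $N\times(d-1)$ Gaussian matrix independent of $s$, and $C$ is absolute.

**Lemma 2.** For every $\kappa'>0$ and all sufficiently small $\eta$, there is a polynomial-time test that takes $K$ and a list of vectors and behaves as follows. Under the null law, whp it answers "null" for every list. Under the planted law, whp it answers "planted" for every list containing some $h\ne0$ with $|\langle h,s\rangle|\ge\kappa'\sqrt N\|h\|$.

### B. Proof of Theorem 1

The main step is to show that Algorithm 2 produces valid data on a statistically typical matrix.

**Proposition 1.** For every small $\varepsilon>0$ one can choose $f,\tau,q$ so that the following holds for all sufficiently small $\eta$, under the planted law. There are a random matrix $A^\circ$ and a random vector $u$, with $u\sim\mathcal N(0,\Sigma)$ given $(g,A')$, such that:

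(i) whp $\|A_1x-b\circ s\|\le\varepsilon\sqrt N$ and $\frac12\le\|x\|\le2$;

(ii) whp $\|A_1-A^\circ\|_F\le\varepsilon\sqrt N$ and $\|O^Ts-u\|\le\varepsilon\sqrt N$;

(iii) for all sets $\mathcal B$ of $N\times n$ matrices, $\;\mathbb P(A^\circ\in\mathcal B)\le o(1)+e^{\varepsilon N}\gamma(\mathcal B)^{1/2}$.

We first deduce the theorem. Suppose an initializer has $p_n\le e^{-cn}$. Run Algorithm 2 on a planted $K$, and give the initializer the first $m$ equations.

*The data are admissible.* Whp the singular values of $A_1$ lie in $[\frac12\sqrt N,\frac32\sqrt N]$. By (i), whp $\|\psi-|Ax|\|\le(\varepsilon+C\nu)\sqrt N$ with $C$ absolute. So (3) holds once $\nu$ and $\varepsilon$ are at most a small multiple of $\sigma$. Fix such a $\nu$.

*The matrix is good.* Let $\mathcal B$ consist of the $N\times n$ matrices at whose first $m$ rows the initializer is not uniform. Put
$$\pi(M)=\mathbb P_H\big(\sqrt{1-\nu^2}\,M+\nu H\in\mathcal B\big).$$
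The Gaussian mean of $\pi$ is $\gamma(\mathcal B)\le e^{-cn}$, so $\gamma\{\pi>e^{-cn/2}\}\le e^{-cn/2}$. By (iii), whp $\pi(A^\circ)\le e^{-cn/2}$ if $\varepsilon$ is small. The Cauchy–Schwarz inequality for a Gaussian shift, together with (ii), then gives
$$\pi(A_1)\le\exp\Big(\frac{\|A_1-A^\circ\|_F^2}{2\nu^2}\Big)\pi(A^\circ)^{1/2}\le\exp\Big(\frac{\varepsilon^2N}{2\nu^2}-\frac{cn}4\Big).$$
This tends to zero for small $\varepsilon$. Hence $A\notin\mathcal B$ whp.

*Part (a).* Run the initializer $n$ times and merge the lists. Whp some $z$ has $|\langle z,x\rangle|\ge\kappa/2$. For each $z$ compute $h=(A_1^+)^Tz$. Then $\langle h,s\rangle=\langle z,x\rangle$ and $\|h\|\le2/\sqrt N$. Lemma 2 with $\kappa'=\kappa/4$ yields a test with vanishing errors, contradicting Hypothesis W.

*Part (b).* Take $N=6n$. If $\delta<6$, split each block into its indices $i\le m$ and $i>m$. The proof of Proposition 1 uses only that $b$ is constant on blocks, that the blocks are determined by $g$, and that their fractions have positive limits. It therefore still applies.

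The matrix $H'=O^TH$ is Gaussian and independent of everything drawn before $H$, and $A=O(\sqrt{1-\nu^2}A'+\nu H')$. The Gram matrix of each row block of $A$ is thus a function of $(g,A',H')$. So the list of a weighted initializer is independent of $u$ given $(g,A')$.

Since $x=(A')^+O^Ts$, part (ii) gives
$$|\langle z,x\rangle|\le|\langle z,(A')^+u\rangle|+2\varepsilon.$$
The last inner product is conditionally a centered Gaussian of variance $O_\tau(1/N)$. By a union bound, whp every $z$ in the list has $|\langle z,x\rangle|\le3\varepsilon<\kappa\|x\|$. But uniformity at $A$ gives success with probability at least $2/3-o(1)$, a contradiction. ∎

Proposition 1 rests on three lemmas, proved in Appendices B–D. Write $\Sigma_{jj}$ for the principal submatrix on $I_j$. For a vector $u$, let $\bar u$ be obtained by rescaling each block $u_j$ to norm $\sqrt{N_j}$.

**Lemma 3.** For small $\tau$, the following limits hold in probability as $N\to\infty$:
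$$\varrho\to\varrho_*\asymp\tau^{1/4},\qquad\frac{\operatorname{tr}\Sigma_{jj}}{N_j}\to1+O(\sqrt\tau),$$
$$\frac1{2N}\log\det(D^2+\tau^2I)\to\alpha\log\alpha+a\log a+O(\sqrt\tau).$$

**Lemma 4.** Under the planted law there are a vector $u$ and a block-orthogonal matrix $O^\circ$ with these properties:

- Given $(s,g,A')$, we have $u\sim\mathcal N(0,\Sigma)$.
- Given $(s,g,A',u)$, the matrix $O^\circ$ is uniform among block-orthogonal matrices with $O^\circ\bar u=s$.
- Whp $\|O-O^\circ\|_F=O_\tau(\sqrt\eta)$.

**Lemma 5.** Let $P$ be a uniformly random projection of rank $\lfloor N/6\rfloor$. Put $\mathcal Z=\mathbb Ee^{\beta s^TPs}$, which is the same for all sign vectors $s$, and
$$\mathcal L(P)=2^{-N}\sum_{s\in\{\pm1\}^N}e^{\beta s^TPs}/\mathcal Z.$$
Then $\mathbb E\mathcal L^2\le e^{o(N)}$.

*Proof of Proposition 1.* Set $A^\circ=O^\circ A'$, with range projection $P^\circ$. Since $\|\Sigma\|=O_\tau(1)$, bounded quadratic forms in $u$ are whp within $o(N)$ of their conditional means. Also $\|D\|=O(1)$ and $\operatorname{tr}(D^2\Sigma)\le\varrho^2N$. Lemma 3 therefore gives, whp,
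$$\|\bar u-u\|=O(\sqrt{\tau N}),\qquad\|D\bar u\|\le\varrho_*\big(1+O(\tau^{1/4})\big)\sqrt N. \tag{6}$$

By Lemma 4, both $\|O^Ts-\bar u\|$ and $\|A_1-A^\circ\|_F$ are $O_\tau(\sqrt{\eta N})$. Block-orthogonal matrices commute with $B$, so $A_1x-b\circ s=ODO^Ts$. Taking $\tau$ and then $\eta$ small proves (ii) and the first claim of (i). The bounds on $\|x\|$ follow from $\|b\|^2/N\to a$, from $\|A_1x\|\le\sqrt N$, and from the singular value bounds.

To prove (iii), we compare two laws for the triple $(A^\circ,s,g)$. All densities are taken relative to the product of $\gamma$, the uniform law on signs, and Lebesgue measure.

*The actual law.* Let $p(\cdot\mid P',g)$ be the conditional density of $\bar u$ relative to the uniform law on the product of spheres of radii $\sqrt{N_j}$. For block-orthogonal $U$ we have $p(U\bar u\mid UP'U^T,g)=p(\bar u\mid P',g)$, and $U$ preserves $\gamma$. By Lemma 4 and the substitution $A^\circ=O^\circ A'$, the triple has density
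$$F=p(s\mid P^\circ,g)\prod_if(g_i).$$

*The reference law.* Let $\varphi$ be the Gaussian density on $\mathbb R^N$ with mean $\mu=(s\circ P^\circ s-a\mathbf 1)/\sqrt v$ and covariance $(\varrho_*^2/v)I$. Define
$$F_0=\mathcal Z^{-1}e^{\beta s^TP^\circ s}\,\varphi(g).$$
This is a probability density, and its matrix marginal has density $\mathcal L$.

We bound the four factors of $F/F_0$. Each bound holds whp under the actual law.

First, $N^{-1}\sum_i\log f(g_i)=-h(f)+o(1)$.

Second, let
$$R(u)=(\det\Sigma)^{-1/2}\exp\big(\tfrac12\|u\|^2-\tfrac12u^T\Sigma^{-1}u\big)$$
be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I)$. Under $\mathcal N(0,I)$ the vector $\bar u$ is uniform, so $\mathbb E[p(\bar u\mid P',g)/R(u)]=1$. By Markov's inequality,
$$p(s\mid P^\circ,g)=p(\bar u\mid P',g)\le e^{\sqrt N}R(u).$$
Both $\|u\|^2$ and $u^T\Sigma^{-1}u$ equal $N+o(N)$. Lemma 3 thus gives
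$$N^{-1}\log p(s\mid P^\circ,g)\le-\log\varrho_*+\alpha\log\alpha+a\log a+O(\sqrt\tau).$$

Third, $(P^\circ-B)s=O^\circ D\bar u$. By (6),
$$s^TP^\circ s=\sum_ib_i+O(\varrho_*N)=\big(a+O(\tau^{1/4})\big)N.$$
Since $J'(a)=\beta$, we have $\Lambda(\beta)=\beta a-J(a)$. Hence (5) gives
$$-N^{-1}\log\big(\mathcal Z^{-1}e^{\beta s^TP^\circ s}\big)=-J(a)+O(\tau^{1/4}).$$

Fourth, $g-\mu=g-q(g)-s\circ(P^\circ-B)s/\sqrt v$. By (6) again,
$$-N^{-1}\log\varphi(g)\le\tfrac12\log(2\pi e\varrho_*^2/v)+O(\tau^{1/4}).$$

Now add the four bounds. The terms in $\log\varrho_*$ cancel, and so do those involving $\alpha$, because
$$\alpha\log\alpha+a\log a-\tfrac12\log v=\tfrac12(a-\alpha)\log(a/\alpha)=J(a).$$
What remains is
$$N^{-1}\log(F/F_0)\le\tfrac12\log(2\pi e)-h(f)+O(\tau^{1/4}).$$
This is at most $\varepsilon/2$ for a suitable choice of $f$ and then of $\tau$. Therefore
$$\mathbb P(A^\circ\in\mathcal B)\le o(1)+e^{\varepsilon N/2}\int_{\mathcal B}\mathcal L\,d\gamma .$$
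The Cauchy–Schwarz inequality and Lemma 5 give (iii). ∎

### C. Proof of Theorem 2

The factor $e^{\varepsilon N}$ in Proposition 1 is too large for this theorem. We use a second reduction that loses only a constant.

Let $k=\lfloor5N/6\rfloor$, $M=N+k$ and $n=M-r$. Then $M/n\to11/(5+6\eta)$, which exceeds $\max(\delta,2)$ for small $\eta$. Append $k$ Gaussian columns to $K$ to form $\tilde K$.

Define an orthogonal matrix $U$ in two steps. For each $i\le k$, rotate the coordinate plane $(i,N+i)$ by an independent uniform angle $\phi_i$. Then permute all $M$ coordinates uniformly.

Under the planted law, the rows of $\tilde KU^T$ are conditionally independent $\mathcal N(0,I-\theta yy^T/N)$, where $y=U(s,0)$. This vector has $N-k$ entries equal to $\pm1$ and $2k$ *split* entries $s_i\cos\phi_i$, $s_i\sin\phi_i$. So $\psi=|y|$ is known without knowing $s$.

Let $Q$ be a uniformly random orthonormal basis of $\ker(\tilde KU^T)$. Set $A=Q(H^TH)^{1/2}$, with $H$ a fresh $M\times n$ Gaussian matrix. If $\tilde KU^T$ is Gaussian, then so is $A$, by the polar decomposition. The next lemma is proved in Appendix E.

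**Lemma 6.** Under the planted law, $\mathbb P(A\in\mathcal B)\le\sqrt{2\gamma(\mathcal B)}+o(1)$ for all sets $\mathcal B$.

Put $x=A^+y$. The range of $A$ contains $U(\ker K\times\{0\})$, so Lemma 1 gives, whp,
$$\big\|\psi-|Ax|\big\|\le\|y-Ax\|\le2\eta\sqrt N.$$
The singular values of $A$ are those of $H$ and are of order $\sqrt N$. Thus $\|x\|\asymp1$, and (3) holds for small $\eta$.

By Lemma 6, the initializer is uniform at the first $m$ rows of $A$ with probability at least $1-\sqrt{2p}-o(1)$. Run it $n$ times on those equations. For each output $z$, let $h$ consist of the first $N$ coordinates of $U^T(A^+)^Tz$. Then $\langle h,s\rangle=\langle z,x\rangle$ and $\|h\|\le C/\sqrt N$ with $C$ absolute. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 3

In this subsection $m=\lceil7.6n\rceil$, $\alpha=5/38$, $a=1-\alpha$ and $r=m-n$. Let $V$ be the range of $A$ and $P$ its projection. We use three events, each of probability $1-e^{-\Omega(n)}$.

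*Conditioning.* The singular values of $A$ lie in $[\frac12\sqrt m,\frac32\sqrt m]$.

*No vector of $V$ is too flat.* We have $J(a)=\frac7{19}\log\frac{33}5>0.695>\log2$. Choose $a_*\in(\alpha,a)$ with $J(a_*)>\log2$. By (5) and a union bound, $s^TPs\le a_*m$ for all sign vectors $s$. Hence
$$\|y\|_1=\max_s\langle Ps,y\rangle\le\sqrt{a_*m}\,\|y\|\quad\text{for all }y\in V. \tag{7}$$

*Few small eigenvalues.* For $\ell=\ell(\epsilon)$ large, the $\ell$-th smallest eigenvalue in (4) satisfies
$$\lambda_\ell\ge(1-\epsilon)^2r/\|\tilde\psi\|_1\quad\text{for all possible }\tilde\psi. \tag{8}$$

To prove (8), realize $V$ as the kernel of an $r\times m$ Gaussian matrix $G$, and fix $\tilde\psi$. Let $T$ be the set of unit vectors $y$ with
$$\sum_iy_i^2/\tilde\psi_i\le(1-\epsilon)^2r/\|\tilde\psi\|_1.$$
By the Cauchy–Schwarz inequality, $T$ has Gaussian width $w(T)\le(1-\epsilon)\sqrt r$. Gordon's inequality [25] gives
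$$\mathbb E\min_{y\in T}\|Gy\|\ge\sqrt r-1-w(T)\ge\epsilon\sqrt r/2.$$

Let $S(G)$ be the minimum of $\|GY\|_F/\sqrt\ell$ over matrices $Y$ with $\ell$ orthonormal columns in $T$. If there is no such $Y$, then (8) holds. The function $S$ is $\ell^{-1/2}$-Lipschitz in the Frobenius norm and is at least $\min_{y\in T}\|Gy\|$.

Failure of (8) forces $S(G)=0$. By Gaussian concentration, this has probability at most $\exp(-\ell\epsilon^2r/8)$. The vector $\tilde\psi/\epsilon$ has positive integer entries with sum at most $(1+\epsilon)m/\epsilon$, so it takes at most $2^{(1+\epsilon)m/\epsilon}$ values. A union bound proves (8) when $\ell$ is a large multiple of $\epsilon^{-3}$.

Now take $\sigma=\epsilon$ and any $(x,\psi)$ satisfying (3), scaled so that $\|\psi\|^2=m$. Put $y=Ax$. Then $\||y|-\psi\|=O(\epsilon\sqrt m)$ and $\|y\|^2=(1+O(\epsilon))m$. By (7),
$$\|\psi\|_1\le\|\tilde\psi\|_1\le\big(\sqrt{a_*}+O(\epsilon)\big)m.$$
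Since $\tilde\psi_i\ge\max(\psi_i,\epsilon)$, the triangle inequality gives
$$\Big(\sum_iy_i^2/\tilde\psi_i\Big)^{1/2}\le\|\psi\|_1^{1/2}+O(\sqrt{\epsilon m}).$$

So the Rayleigh quotient of $x$ is at most $\sqrt{a_*}+O(\sqrt\epsilon)$, whereas (8) gives $\lambda_\ell\ge a/\sqrt{a_*}-O(\epsilon)$. Let $y_j=Av_j/\|Av_j\|$. The fraction of $\|y\|^2$ orthogonal to $y_1,\dots,y_\ell$ is at most the ratio of these two bounds, which is $a_*/a+O(\sqrt\epsilon)$. For small $\epsilon$ this is at most $1-c_0$, with $c_0>0$ absolute.

Some $j$ therefore has $|\langle y_j,y\rangle|\ge\sqrt{c_0/\ell}\,\|y\|$. The corresponding output $z=A^Ty_j/\|A^Ty_j\|$ satisfies $|\langle z,x\rangle|\ge\frac13\sqrt{c_0/\ell}\,\|x\|$. ∎

## V. Conclusions

Under Hypothesis W, a Gaussian matrix can determine every signal stably while no efficient algorithm recovers every signal stably. For guarantees with exponentially small failure probability, the gap covers all ratios $2<m/n\le6$. It arises already at initialization, and that stage becomes tractable by $m/n=7.6$.

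Several questions remain open. We have not determined the critical ratio within $[6,7.6]$, or extended Theorem 2 to ratio $6$. Theorem 3 provides a correlated list only, and full uniform recovery may need more equations. The lower bounds concern real signals and constant relative noise, and make no claim about exact data.

## Appendix: Proof Details

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Given $s$, the restriction of $K$ to $s^\perp$ is Gaussian, and $Ks\sim\mathcal N(0,\eta^4NI_r)$. Whp $\|Ks\|\le\eta^2N$. The $r$-th singular value of $K$ is at least that of the restriction, which whp exceeds $\eta\sqrt N/2$. This gives the distance bound.

Let $w_0$ be the normalized projection of $s$ onto $\ker K$. It is within $O(\eta)$ of $s/\sqrt N$. Its orthogonal complement in $\ker K$ is $\ker K\cap s^\perp$, a uniformly random $(d-1)$-dimensional subspace of $s^\perp$.

Realize this subspace as the range of $(I-ss^T/N)Z$, with $Z$ Gaussian and independent of $s$. Whp the orthonormal polar factor of that matrix is within $O(\sqrt\eta)$ of $Z/\sqrt N$. Together with $w_0$ it forms $W_0$. ∎

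*Lemma 2.* For each $h$ not orthogonal to $\ker K$, project it onto $\ker K$ and rescale to a vector $\xi$ of norm $\sqrt N$. Compute $T(\xi)=N^{-1}\sum_i\cos\xi_i$.

Under the planted law, write $\xi=\sqrt NW_0(t,w)$ with $t^2+\|w\|^2=1$. The rows of $[s\;Z]$ are independent and isotropic. Symmetrization, contraction and the bounded differences inequality show that whp, uniformly in $(t,w)$,
$$N^{-1}\sum_i\cos\big(ts_i+(Zw)_i\big)=e^{-(1-t^2)/2}\cos t+O(\sqrt\eta).$$
For $|t|\le1$ we have $\log\cos t\le-t^2/2-t^4/12$. With Lemma 1, this gives
$$T(\xi)\le e^{-1/2-t^4/12}+O(\sqrt\eta).$$
A vector $h$ as in the statement has $|t|\ge|\langle h,w_0\rangle|/\|h\|\ge\kappa'/2$.

Under the null law, $\ker K$ has an orthonormal basis within $O(\sqrt\eta)$ of $N^{-1/2}$ times a Gaussian matrix. The same argument gives $T(\xi)=e^{-1/2}+O(\sqrt\eta)$ for all $\xi$ at once.

Answer "planted" if some $T(\xi)$ lies below the midpoint of $e^{-1/2}$ and $e^{-1/2-(\kappa'/2)^4/12}$. For small $\eta$ this test has the stated properties. ∎

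### B. Proof of Lemma 3

Write $D=X+Y$, with $X=P'-aI$ and $Y=aI-B$. The limiting spectral law of $X$ is $\mu_X=\alpha\delta_\alpha+a\delta_{-a}$. That of $Y$ is a symmetric law $\mu_Y$ of variance $v$, whose support is bounded independently of $\tau$. For a law $\mu$, put $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and $F_\mu=1/G_\mu$.

The projection $P'$ is asymptotically free from the algebra generated by the block projections [24]. We use the following form of subordination [22], [23]. For $\operatorname{Im}z>0$ there is a unique pair $(w,\omega)$ in the upper half-plane with
$$F_X(w)=F_Y(\omega)=w+\omega-z. \tag{9}$$
Both are analytic in $z$ and asymptotic to $z$ as $z\to i\infty$. The limiting law $\mu_D$ has $G_D(z)=1/(w+\omega-z)$. The normalized trace of $(z-D)^{-1}$ over a block on which $Y=y$ converges in probability to $1/(\omega-y)$.

In our case
$$F_X(w)=w+(a-\alpha)-\frac vw,\qquad F_Y(\omega)=\omega-\frac v\omega+O(|\omega|^{-3}).$$
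So (9) reads $\omega=z+(a-\alpha)-v/w$ and $w=z+F_Y(\omega)-\omega$. Take $z=i\tau$. For $|w|\asymp\sqrt\tau$, eliminating $\omega$ gives
$$z+2\beta w^2+O(|w|^3)=0,$$
with an analytic remainder. By Rouché's theorem there is a root
$$w=e^{3\pi i/4}\sqrt{\tau/(2\beta)}+O(\tau).$$
It has $\operatorname{Im}w>0$ and $\operatorname{Im}\omega=\tau+v\operatorname{Im}w/|w|^2>0$. It is therefore the unique solution, and $|\omega|\asymp\tau^{-1/2}$.

Next, $-\operatorname{Im}(i\tau-D)^{-1}=\tau(D^2+\tau^2I)^{-1}$, and $G_D(i\tau)=-w/v+O(\tau)$. Hence
$$\varrho^2\to\frac{\tau}{-\operatorname{Im}G_D(i\tau)}\asymp\sqrt\tau .$$

The limit of $\operatorname{tr}\Sigma_{jj}/N_j$ is proportional to $|\omega-y|^{-2}$, where $y$ is the value of $Y$ on $I_j$. This equals $|\omega|^{-2}(1+O(\sqrt\tau))$ on every block. Since $\operatorname{tr}\Sigma=N$, the second claim follows.

For the third claim, we use the identity
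$$\int\log|z-t|\,d\mu_D=\int\log|w-t|\,d\mu_X+\int\log|\omega-t|\,d\mu_Y-\log|w+\omega-z|.$$
By (9), the two sides are real parts of analytic functions with the same derivative $G_D$. Their difference vanishes as $z\to i\infty$, which proves the identity. At $z=i\tau$, the first term on the right is $\alpha\log\alpha+a\log a+O(\sqrt\tau)$. The other two sum to $O(\sqrt\tau)$. ∎

### C. Proof of Lemma 4

Set $\zeta=W^Ts/\|W^Ts\|$ and $u=W'\zeta$. Given $(s,g,A')$, the unit vector $\zeta$ is independent of $W'$. Hence $u\sim\mathcal N(0,\Sigma)$.

The blocks are independent of $(s,Z)$ in Lemma 1, and $\|\Sigma\|=O_\tau(1)$. Lemma 1, together with Bernstein's inequality on a net of the unit sphere of $\mathbb R^d$, gives whp
$$W_j^TW_j=\frac{N_j}N\big(I+O_\tau(\sqrt\eta)\big),\qquad W_j'^TW_j'=\operatorname{tr}\Sigma_{jj}\,\big(I+O_\tau(\sqrt\eta)\big).$$
Also $\|s-\sqrt NW\zeta\|=O(\eta\sqrt N)$. Up to errors of norm $O_\tau(\sqrt{\eta N})$, we therefore have $s_j=\sqrt{N_j}Q_j\zeta$ and $\bar u_j=\sqrt{N_j}Q_j'\zeta$. Since $O_j^TQ_j=Q_j'$,
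$$\|O_j^Ts_j-\bar u_j\|=O_\tau(\sqrt{\eta N}).$$

Let $T_j$ be the plane rotation taking $\bar u_j$ to $O_j^Ts_j$, and put $O^\circ=\bigoplus_jO_jT_j$. Then $O^\circ\bar u=s$. Moreover,
$$\|T_j-I\|_F=\sqrt{2/N_j}\,\|O_j^Ts_j-\bar u_j\|=O_\tau(\sqrt\eta),$$
which gives the norm bound.

It remains to identify the law of $O^\circ$. Condition on $(s,g,A',W')$, and let $U$ be block-orthogonal with $Us=s$. The planted law is invariant under $K\mapsto KU^T$, so $(UW,UO)$ has the same law as $(W,O)$. This substitution leaves $\zeta$, $u$, $O^Ts$ and every $T_j$ unchanged, and it sends $O^\circ$ to $UO^\circ$.

The matrices $U$ form a compact group that acts transitively on the block-orthogonal matrices taking $\bar u$ to $s$. The conditional law of $O^\circ$ is invariant under this group, hence uniform. ∎

### D. Proof of Lemma 5

Let $s,s'$ be sign vectors with $\langle s,s'\rangle=N\rho$. There are orthonormal vectors $w_1,w_2$ with
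$$s^TPs+s'^TPs'=N(1+\rho)\,w_1^TPw_1+N(1-\rho)\,w_2^TPw_2.$$
By invariance, fix $P$ and take $(w_1,w_2)$ to be a uniformly random orthonormal pair. Given $w_1$, the compression of $P$ to $w_1^\perp$ has rank at most $n$ and norm at most one. It is thus dominated by a rank-$n$ projection in dimension $N-1$. Applying (5) twice gives
$$\mathcal Z^{-2}\,\mathbb Ee^{\beta(s^TPs+s'^TPs')}\le e^{N\Phi(\rho)+o(N)},$$
where
$$\Phi(\rho)=\Lambda(\beta(1+\rho))+\Lambda(\beta(1-\rho))-2\Lambda(\beta).$$

Each of the $N+1$ possible overlaps has probability at most $e^{-NI(\rho)}$, where $I(\rho)=\sup_\lambda(\lambda\rho-\log\cosh\lambda)\ge\rho^2/2$. Both $\Phi$ and $I$ are even, so it suffices to prove $\Phi\le I$ on $[0,1]$.

*The range $\rho\le0.65$.* The maximizer $t=\Lambda'(\lambda)$ solves
$$\frac5{6(1-t)}-\frac1{6t}=2\lambda .$$
For $\lambda\ge0$, differentiating gives $\Lambda''(\lambda)\le\frac53(2\lambda+\frac16)^{-2}$. Integrating this bound,
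$$\Phi'(\rho)\le\frac56\cdot\frac{\rho}{(1+1/(12\beta))^2-\rho^2},\qquad\text{so}\qquad\Phi(\rho)\le-\frac5{12}\log\Big(1-\frac{\rho^2}{1.07}\Big).$$
The last bound is convex in $\rho^2$ and vanishes at $0$. At $\rho=0.65$ it is below $0.210<0.65^2/2$. Thus $\Phi\le\rho^2/2$ on this range.

*The range $\rho\ge0.65$.* We have $\Lambda(0)=0$, and for $\lambda>0$,
$$\Lambda(\lambda)=\lambda t-J(t),\qquad t=\frac{2\lambda-1+\sqrt{(2\lambda-1)^2+4\lambda/3}}{4\lambda}.$$
The function $\Phi$ is convex. On any interval it therefore suffices to compare $\Phi$ at the two endpoints with a single line $\lambda\rho-\log\cosh\lambda$. Direct evaluation gives:

| Interval | $\lambda$ | Upper bounds on $\Phi$ at the endpoints | Lower bounds on the line |
|---|---|---|---|
| $[0.65,\,0.8]$ | $1$ | $0.200,\ 0.347$ | $0.216,\ 0.366$ |
| $[0.8,\,0.9]$ | $1.3$ | $0.347,\ 0.487$ | $0.361,\ 0.491$ |
| $[0.9,\,1]$ | $1.7$ | $0.487,\ 0.656$ | $0.490,\ 0.660$ |

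This proves $\Phi\le I$. ∎

### E. Proof of Lemma 6

The empirical law of the split entries of $y$ converges to the arcsine law on $[-1,1]$, whose differential entropy is $h_0=\log(\pi/2)$. Let $\mathcal G$ be the event that the quadratic Wasserstein distance between these two laws is at most $\varepsilon_N$. Here $\varepsilon_N\to0$ slowly enough that $\mathbb P(\mathcal G)\to1$.

Let $\mathcal R$ be the density of $\tilde KU^T$ given $\mathcal G$, relative to the Gaussian law. The matrix $A$ is generated from $\tilde KU^T$ by a fixed randomized map that sends the Gaussian law to the Gaussian law. By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb E_\gamma\mathcal R^2\le2$ for large $N$.

A Gaussian integral, as in [20], gives
$$\mathbb E_\gamma\mathcal R^2\le(1+o(1))\,\mathbb E\big[(1-\theta^2\rho^2)^{-N/2}\mathbf 1_{\mathcal G'}\big],\qquad\rho=\langle y,y'\rangle/N. \tag{10}$$
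Here $y'$ is an independent copy of $y$, and $\mathcal G'$ is its good event. Put $\chi(t)=-\frac12\log(1-t^2)$. We claim that for each fixed $t\in(0,1)$,
$$\mathbb P(|\rho|\ge t,\ \mathcal G')\le e^{-N\chi(t)+o(N)}. \tag{11}$$
By symmetry it is enough to treat $\rho\ge t$.

*The range $t\le0.987$.* For $\lambda\ge0$ the kernel $e^{\lambda\langle y,y'\rangle}$ is positive semidefinite and invariant under simultaneous permutations. Averaging the law of $y$ over permutations can therefore only decrease its expectation. Computing without the permutation gives
$$\mathbb Ee^{\lambda N\rho}\le(\cosh\lambda)^{N-k}I_0(\lambda)^k\le\exp\Big(\big(\tfrac7{12}+o(1)\big)\frac{N\lambda^2}2\Big), \tag{12}$$
where $I_0(\lambda)=\mathbb Ee^{\lambda\cos\phi}\le e^{\lambda^2/4}$.

For $t\le0.8$, the resulting Chernoff exponent $6t^2/7$ is at least $\chi(t)$. This follows from convexity of $\chi$ in $t^2$ and $\chi(0.8)<0.511$.

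For larger $t$, use $I_0(5)<27.3$ and $I_0(20)<4.36\times10^7$. The choices $\lambda=5$ and $\lambda=20$ give the exponents $5t-3.48$ and $20t-17.88$. These exceed the convex function $\chi$ on $[0.8,0.96]$ and $[0.96,0.987]$ respectively, since $\chi(0.96)<1.28$ and $\chi(0.987)<1.83$.

*The range $t\ge0.987$.* If $\rho\ge t$, then $\|y'-ty\|^2\le N(1-t^2)$. Condition on $y$, on the set of positions of the split entries of $y'$, and on their multiset of values. Their arrangement is uniform, and it must fall in a fixed ball in $\mathbb R^{2k}$ of radius $\sqrt{N(1-t^2)}$.

Generate this arrangement from the ranks of $2k$ independent arcsine variables. Whp that sample has empirical law within $o(1)$ of the arcsine law, and its joint density is at most $e^{-2kh_0+o(N)}$. This event depends only on the order statistics, so it is independent of the ranks. On it, and on $\mathcal G'$, the sample lies within $o(\sqrt N)$ of the arrangement.

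Bounding the probability by density times volume gives
$$\exp\Big(2k\Big[-h_0+\tfrac12\log\frac{2\pi eN(1-t^2)}{2k}\Big]+o(N)\Big)\le\exp\Big(-\tfrac53N\big(\chi(t)-0.712\big)+o(N)\Big).$$
Since $\chi(t)>1.82$ in this range, we have $\frac53(\chi(t)-0.712)\ge\chi(t)$. This proves (11).

*Conclusion.* Choose $0.1=t_0<\dots<t_l=1$ with $\theta t_{i+1}<t_i$. By (11), the range $t_i\le|\rho|\le t_{i+1}$ contributes at most
$$\exp\big(N\chi(\theta t_{i+1})-N\chi(t_i)+o(N)\big)=o(1)$$
to (10). For $|\rho|\le0.1$ the integrand is at most $e^{N\rho^2/1.98}$. The sub-Gaussian bound (12) shows that the expectation of this quantity is at most
$$\Big(1-\frac{7}{12\cdot0.99}\Big)^{-1/2}+o(1)<1.6 .$$
Hence $\mathbb E_\gamma\mathcal R^2\le2$ for large $N$. ∎

## References

[1] G. Wang, G. B. Giannakis, Y. Saad, and J. Chen, "Solving almost all systems of random quadratic equations," arXiv:1705.10407, 2017.

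[2] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, 2006.

[3] A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," *Appl. Comput. Harmon. Anal.*, 2014.

[4] Y. Shmalo, "Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem," arXiv:2607.06249, 2026.

[5] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, 2014.

[6] Y. Chen and E. J. Candès, "Solving random quadratic systems of equations is nearly as easy as solving linear systems," *Comm. Pure Appl. Math.*, 2017.

[7] Y. M. Lu and G. Li, "Phase transitions of spectral initialization for high-dimensional non-convex estimation," *Inf. Inference*, 2020.

[8] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, 2019.

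[9] W. Luo, W. Alghamdi, and Y. M. Lu, "Optimal spectral initialization for signal recovery with applications to phase retrieval," *IEEE Trans. Signal Process.*, 2019.

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[11] A. Andoni, D. Hsu, K. Shi, and X. Sun, "Correspondence retrieval," *COLT*, 2017.

[12] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[13] M. Fickus, D. G. Mixon, A. A. Nelson, and Y. Wang, "Phase retrieval from very few measurements," *Linear Algebra Appl.*, 2014.

[14] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," *ITCS*, 2020; arXiv:1902.07324.

[15] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," *FOCS*, 2008.

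[16] F. Krzakala and L. Zdeborová, "Hiding quiet solutions in random constraint satisfaction problems," *Phys. Rev. Lett.*, 2009.

[17] E. Marinari, G. Parisi, and F. Ritort, "Replica field theory for deterministic models: II. A non-random spin glass with glassy behaviour," *J. Phys. A*, 1994.

[18] B. B. Bhattacharya and S. Sen, "High temperature asymptotics of orthogonal mean-field spin glasses," *J. Stat. Phys.*, 2016.

[19] A. Montanari and K. Zhou, "High-dimensional projection pursuit: Outer bounds and applications to interpolation in neural networks," *COLT*, 2022.

[20] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[21] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[22] P. Biane, "Processes with free increments," *Math. Z.*, 1998.

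[23] S. T. Belinschi and H. Bercovici, "A new approach to subordination results in free probability," *J. Anal. Math.*, 2007.

[24] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, 2006.

[25] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[26] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
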